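\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The price of linear structure in low-mode optimal control\\ of cubic reaction-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal trajectory tracking, with free final state, for the Schl\"ogl and FitzHugh-Nagumo equations on a torus of any dimension. The control acts on finitely many Fourier modes of the activator, which generate all other modes through the cubic term. L\"ober's linearizing assumption then fails. Nevertheless, as the regularization parameter $\eps$ tends to zero, the optimal cost converges to that of the linear outer problem. Our main result is the rate. For smooth data, the logarithm of the excess cost is asymptotic to an explicit expression in the Fourier coefficients of the outer control and of the initial mismatch. A power law holds only if finitely many of these coefficients are nonzero. If the initial state is matched and the coefficients decay exponentially, but no faster, the excess is $\eps^{(\frac13\ln3+o(1))/\ln\ln(1/\eps)}$. For algebraic decay and sufficiently regular data it is $\exp[-\Theta(\sqrt{\ln(1/\eps)})]$. We also show that a control of norm at most $\exp(C\ln^2(1/\delta))$ steers the activator to within $\delta$ of any smooth profile.
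\end{abstract}

\maketitle

\paragraph{Introduction.}

Tracking is easy if the control can be chosen freely at every point in space. Take the Schl\"ogl equation on a circle,
\begin{equation}
\partial_t y=\partial_r^2y+y-y^3+u. \label{eq:schloegl}
\end{equation}
A smooth pattern $y_d$ that starts from the initial state is realized exactly by inserting it in Eq.~(\ref{eq:schloegl}) and solving for $u$. Now allow only three signals, $u=u_0(t)+u_1(t)\cos r+u_2(t)\sin r$. Without the cubic term, the higher harmonics would not feel this control. With it they can be driven indirectly, because the cube of a wave contains its third harmonic. How well does this mechanism replace a distributed control, and at what price?

L\"ober \cite{loeber,thesis} found by matched asymptotics that unregularized optimal tracking reduces to linear \textit{outer equations} if, roughly, the control acts on every component with a nonlinear equation. He proposed reaction-diffusion systems as a next step. Distributed controls for such systems are studied in Ref.~\cite{ryll}. With finitely many signals, however, infinitely many nonlinear mode equations are unactuated, so his \textit{linearizing assumption} does not hold.

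Control through a few Fourier modes goes back to Agrachev and Sarychev \cite{as}. Approximate controllability of parabolic equations with polynomial nonlinearities was proved by Glatt-Holtz, Herzog and Mattingly \cite{ghm} and by Nersesyan \cite{nersesyan}. These results concern the final state. They rest on nested limits and do not bound the control. Approximate tracking is studied for quadratic systems in Ref.~\cite{rt} and is posed as an open problem for the Cahn-Hilliard equation in Ref.~\cite{hmt}. Power laws are known for the cost of approximation in finite dimension \cite{gs,jp,mp} and, under regularity conditions, for Tikhonov regularization of semilinear problems \cite{pw}. We know of no earlier two-sided cost estimate for low-mode control of a nonlinear partial differential equation.

In this letter we prove such an estimate for each individual desired trajectory of sufficient smoothness. Complete proofs are in the Supplemental Material (SM).

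Let $r\in\mathbb{T}^d=(\mathbb{R}/2\pi\mathbb{Z})^d$, with normalized measure, and $0\le t\le T$. The inhibitor $x$ and the activator $y$ start from continuous profiles $x_0,y_0$ and obey
\begin{align}
\partial_t x&=D\Delta x+a_0+a_1x+a_2y,\label{eq:x}\\
\partial_t y&=\Delta y+R(y)-a_3x+u.\label{eq:y}
\end{align}
Here $D\ge0$, the $a_i$ are real, and $R$ is a real cubic polynomial with leading term $-y^3$. Controls are real functions
\begin{equation}
u(t,r)=\sum_{k\in\Z}\hat u_k(t)\exp(ik\cdot r),\quad \hat u_k\in L^2(0,T), \label{eq:u}
\end{equation}
where $\Z=-\Z\subset\mathbb{Z}^d$ is a fixed finite set. Put
\begin{equation}
\Z_0=\Z,\qquad \Z_{j+1}=\Z_j+\Z_j+\Z_j .
\end{equation}
We assume throughout that these sets exhaust $\mathbb{Z}^d$. The \textit{generation} $K=K(k)$ of a wave vector is the least $j$ with $k\in\Z_j$. For example, $\Z=\{|k|_1\le1\}$ gives $2d+1$ signals and $K=\lceil\log_3|k|_1\rceil$ for $k\ne0$. The cost functional is
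\begin{equation}
\J_\eps(u)=\frac{s_1}{2}\|x-x_d\|^2+\frac{s_2}{2}\|y-y_d\|^2+\frac{\eps^2}{2}\|u\|^2, \label{eq:J}
\end{equation}
with $s_1\ge0$, $s_2>0$, and $\|\cdot\|$ the norm of $L^2((0,T)\times\mathbb{T}^d)$. The final state is free. The Schl\"ogl model is the case $a_3=s_1=0$.

\paragraph{Outer equations.}

Discard Eq.~(\ref{eq:y}) and minimize the first two terms of Eq.~(\ref{eq:J}) over all $y\in L^2$, subject only to Eq.~(\ref{eq:x}) and $x(0)=x_0$. Let $\J_{\rm lin}$ be the minimum and $(X,Y)$ the unique minimizer. It is determined by Eq.~(\ref{eq:x}) and
\begin{align}
-\partial_t\Lambda&=D\Delta\Lambda+a_1\Lambda+s_1(X-x_d),\quad\Lambda(T)=0,\nonumber\\
Y&=y_d-a_2\Lambda/s_2 .\label{eq:outer}
\end{align}
These are the outer equations of Ref.~\cite{loeber} for a fully actuated activator. They are linear and contain neither $R$ nor $\Z$. The distributed control that would realize $(X,Y)$ is the \textit{outer control}
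\begin{equation}
g=\partial_tY-\Delta Y-R(Y)+a_3X .\label{eq:g}
\end{equation}
We measure its Fourier modes, and those of the initial mismatch, by
\begin{equation}
G_k=\max_t|\hat g_k(t)|,\qquad H_k=|\hat y_{0,k}-\hat Y_k(0)| .
\end{equation}
If all these numbers vanish, then $u=0$ is optimal. We exclude this case from now on.

Every controlled trajectory lies in the affine space defined by Eq.~(\ref{eq:x}), and $(X,Y)$ is the weighted orthogonal projection of $(x_d,y_d)$ onto that space. Hence
\begin{equation}
\J_\eps(u)-\J_{\rm lin}=\frac{s_1}{2}\|x-X\|^2+\frac{s_2}{2}\|y-Y\|^2+\frac{\eps^2}{2}\|u\|^2. \label{eq:pyth}
\end{equation}
The \textit{excess cost} $\E(\eps)$ is the infimum of Eq.~(\ref{eq:pyth}) over $u$. We call a control \textit{nearly optimal} if Eq.~(\ref{eq:pyth}) is at most $2\E(\eps)$.

\paragraph{The excess cost.}

With $K=K(k)$, define
\begin{align}
\rho_k&=\min\big\{G_k,\ (\eps G_k^{2K+1})^{1/(6K+1)}\big\},\label{eq:rhoG}\\
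\rho_k'&=\min\big\{H_k,\ (\eps H_k^{2})^{1/(4K+2)}\big\},\label{eq:rhoH}
\end{align}
and let $\rho(\eps)$ be the largest of all these numbers, $k\in\mathbb{Z}^d$.

\begin{theorem}\label{thm}
There is a number $\kappa$, depending only on $d$ and $\Z$, with the following property. Let $y_0$, $Y$ and $g$ be of class $C^s$ for an integer $s>\kappa$. Then there are $c,C>0$ such that for all small $\eps>0$
\begin{equation}
c\,\rho(\eps)^{1+\kappa/s}\le\sqrt{\E(\eps)}\le C\rho(\eps)^{1-\kappa/s}. \label{eq:main}
\end{equation}
In particular, if $x_0,y_0,x_d,y_d$ are of class $C^\infty$, then
\begin{equation}
\lim_{\eps\to0}\frac{\ln\E(\eps)}{\ln\rho(\eps)}=2 .\label{eq:limit}
\end{equation}
\end{theorem}

Since $\rho(\eps)\to0$, nearly optimal states converge to $(X,Y)$ in mean square. So the linear problem gives the limit of the nonconvex one and, through Eq.~(\ref{eq:g}), also the rate at which that limit is approached.

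\paragraph{Inner equation and pulses.}

We first explain the exponents heuristically. At large amplitudes and short times, Eq.~(\ref{eq:y}) reduces to the \textit{inner equation}
\begin{equation}
\dot w=-w^3+u. \label{eq:inner}
\end{equation}
Raise $w$ to a profile of amplitude $A$, wait for a time $\tau$, and lower it again. This maneuver is taken from Refs.~\cite{jk,ghm}. It leaves behind the cube of the profile, with amplitude $\beta A$, where $\beta=A^2\tau$. The same number $\beta$ is what the excursion adds to the tracking cost. Nesting $K$ maneuvers reaches generation $K$ and attenuates the amplitude by $\beta^K$.

To imitate a forcing of size $G$ with accuracy $\eta$, one needs about $G/\eta$ pulses with output $\eta$. Each can afford $\beta=\eta^3/G$. It thus peaks at $A=\eta\beta^{-K}$ and contributes $A^4/\beta$ to $\|u\|^2$. In total, $\|u\|\approx G^{2K+1}\eta^{-6K}$. Balancing $\eps\|u\|$ against $\eta$ gives the second entry of Eq.~(\ref{eq:rhoG}), while the first entry is the error made by ignoring the mode. A single initial pulse with $\beta=\eta^2$ gives Eq.~(\ref{eq:rhoH}).

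The proof has to overcome two obstacles. First, lowering the profile makes an error as large as the wanted cube. Suppressing it by a separation of scales at each generation would change the exponents. We cancel it instead by a five-stage sequence that uses the oddness of Eq.~(\ref{eq:inner}). Recursive error cancellation of this kind is familiar from concatenated dynamical decoupling \cite{kl}.

Second, the lower bound must hold for all controls, and the cost sees only a spatial $L^2$ norm. A spatially concentrated state could have a strong cubic interaction at little cost. We show that such a state cannot be formed without first reaching the predicted amplitude.

\paragraph{Results for particular spectra.}

Let $\gamma_K$ be the largest $G_k$ in generation $K$, and put $\lambda=\ln(1/\eps)$. The symbol $\asymp$ means that the ratio of two quantities stays between positive constants.

\begin{corollary}\label{cor:rates}
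Assume the hypotheses of Theorem~\ref{thm}.

(a) Suppose that only finitely many $G_k$ and $H_k$ are nonzero, with highest generations $K_G$ and $K_H$. Then
\begin{equation}
\E(\eps)\asymp\eps^{2/(6K_G+1)}+\eps^{1/(2K_H+1)},
\end{equation}
where a term is omitted if all its coefficients vanish. If infinitely many are nonzero, then $\E(\eps)/\eps^\theta\to\infty$ for every $\theta>0$.

(b) Let the data be $C^\infty$, $y_0=Y(0)$, and $\ln(1/\gamma_K)\asymp3^K$ for large $K$. Then
\begin{equation}
\ln\frac1{\E(\eps)}=\Big(\frac{\ln3}{3}+o(1)\Big)\frac{\lambda}{\ln\lambda},\label{eq:analytic}
\end{equation}
and nearly optimal states satisfy
\begin{equation}
\max_t\|y(t)-Y(t)\|_{L^2(\mathbb{T}^d)}=\eps^{-1/2+o(1)} .\label{eq:peak}
\end{equation}

(c) Let $y_0=Y(0)$ and $\gamma_K\asymp3^{-\nu K}$ for large $K$. Then all limit points of $\ln(1/\E)/\sqrt{\nu\lambda\ln3}$ as $\eps\to0$ lie in $[1-\kappa/s,\,1+\kappa/s]$.
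\end{corollary}

The constant in Eq.~(\ref{eq:analytic}) does not depend on the dimension, the actuated modes, or the coefficients of the model.

As an example, take Eq.~(\ref{eq:schloegl}) with three signals and the task of holding a stationary pattern $y_d=y_0$. Then $\J_{\rm lin}=0$ and $g=y_d^3-y_d-y_d''$. Holding $\cos r$ has an optimal cost of order $\eps^{2/7}$, and holding $\cos3r$ has one of order $\eps^{2/13}$. The pattern $1/(2-\cos r)$ has positive, geometrically decaying Fourier coefficients, so its cost follows Eq.~(\ref{eq:analytic}).

\paragraph{Steering to a final profile.}

The same pulses make low-mode approximate controllability quantitative for cubic kinetics.

\begin{corollary}\label{cor:steer}
Let $T>0$, and let $x_0,y_0,y_1$ be of class $C^{s+2}$ with $s>\kappa$. For small $\delta>0$ there is a control (\ref{eq:u}) with $\max_r|y(T,r)-y_1(r)|\le\delta$ and
\begin{equation}
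\|u\|\le\exp\big(C\ln^2(1/\delta)\big).
\end{equation}
For real-analytic $x_0,y_0,y_1$ the bound improves to $\delta^{-C\ln\ln(1/\delta)}$.
\end{corollary}

For comparison, the general cost bound for the linear heat equation with a control supported in a subdomain is exponential in a power of $1/\delta$ \cite{fz}.

\paragraph{Conclusions.}

With finitely many signals, a cubic medium has the same linear limit as with a distributed control. The approach to that limit differs from the one described in Ref.~\cite{loeber}, where a bounded state is joined to the outer solution by boundary layers. As soon as the outer control contains one unactuated mode, nearly optimal states become unbounded as $\eps\to0$ (Proposition~\ref{prop:lower} of the SM). If it contains infinitely many, the excess cost decays more slowly than every power of $\eps$.

We do not claim that Corollary~\ref{cor:steer} is optimal. Our lower bound uses the tracking term, which is absent when only the final state matters. It also uses the fact that a quadratic cost measures the strength of a cubic interaction. Kinetics of higher degree and localized actuators are not covered.

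\onecolumngrid
\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Appendix A: The deviation from the outer solution}

Constants $c,C>0$ may depend on the system and the data, but never on $\eps$, $\eta$, $u$, $k$ or $K$. We use the spatial norms $\|f\|_2$, $\|f\|_\infty$ and $\|f\|_W=\sum_k|\hat f_k|$. The last defines the Wiener algebra $W$. We will choose $\kappa>d+2$, so that $Y,g\in C([0,T];W)$ and
\begin{equation}
G_k+H_k\le C(1+|k|)^{-s},\qquad \sum_k(1+|k|)^2(G_k+H_k)<\infty. \label{S:decay}
\end{equation}
The sets $\Z_j$ are symmetric and increasing, and $\Z_j$ lies in a ball of radius $C3^j$. If $\Z_{j_0}\supset\{|k|_1\le1\}$, then $\Z_{j_0+j}\supset\{|k|_1\le3^j\}$. Therefore
\begin{equation}
|\Z_j|\le C3^{dj},\qquad 1+|k|\asymp3^{K(k)}. \label{S:gen}
\end{equation}

The deviation $e=y-Y$ solves
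\begin{equation}
\partial_te=\Delta e-e^3+\alpha_2e^2+\alpha_1e-\V e+u-g,\qquad e(0)=y_0-Y(0), \label{S:e}
\end{equation}
where $\alpha_1=R'(Y)$, $\alpha_2=R''(Y)/2$, and
\[
\V e(t)=a_2a_3\int_0^t\exp\big((t-t')(D\Delta+a_1)\big)e(t')\,dt' .
\]
In each of the three spatial norms, $\V e(t)$ is bounded by $C$ times the integral over $[0,t]$ of the norm of $e$. Likewise $\|x-X\|\le C\|e\|$, so Eq.~(\ref{eq:pyth}) gives
\begin{equation}
\sqrt{\E(\eps)}\asymp\inf_u\big(\|e\|+\eps\|u\|\big). \label{S:equiv}
\end{equation}

\begin{lemma}\label{lem:stab}
Let $v$ be a continuous solution of Eq.~(\ref{S:e}) with an additional source $f$ on the right side, and with the same control and initial value as $e$. Then $\max_t\|e-v\|_\infty\le C\int_0^T\|f\|_\infty\,dt$.
\end{lemma}

\pf The difference $\zeta=v-e$ solves $\partial_t\zeta=\Delta\zeta+p\zeta-\V\zeta+f$. The potential $p$ is a difference quotient of $R$, so it is bounded and $p\le\max R'<\infty$. The maximum principle gives $\|\zeta(t)\|_\infty\le C\int_0^t(\|\V\zeta\|_\infty+\|f\|_\infty)$, with $C$ depending only on $T$ and $\max R'$. Gronwall's inequality concludes the proof. \eop

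The same argument, comparing with the zero function, excludes blow-up. So every control has a unique continuous mild solution on $[0,T]$.

If $x_0,x_d,y_d$ are $C^\infty$, then so are $Y$ and $g$. Indeed, the outer problem splits into one problem for each Fourier mode. Comparison with the competitor $\hat y_k=0$ shows that $\|\hat Y_k\|_{L^2(0,T)}$ decays faster than every power of $|k|$. Equations (\ref{eq:x}) and (\ref{eq:outer}) pass this decay on to all time derivatives of $\hat X_k$, $\hat\Lambda_k$ and $\hat Y_k$, at the expense of a factor $C(1+|k|^2)$ per derivative. Thus Eq.~(\ref{eq:limit}) follows from Eq.~(\ref{eq:main}) by letting $s\to\infty$.

\section*{Appendix B: Pulses for the inner equation}

Fix $K\ge0$. The norm
\[
|f|_K=\sum_k(1+3^{-K}|k|)^2|\hat f_k|
\]
is submultiplicative, and $\|f\|_\infty+\|\Delta f\|_\infty\le2\cdot9^K|f|_K$. We regard Eq.~(\ref{eq:inner}) as an ordinary differential equation in the corresponding commutative Banach algebra. In this appendix, $O(\cdot)$ refers to $|\cdot|_K$ for functions, and its constants depend only on $\Z$.

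A \textit{wave of level $j$} is a function $\cos(k\cdot r+\varphi)$ with $k\in\Z_j$. Waves of level $j\le K$ are $O(1)$. A \textit{pulse} is a piecewise constant control of the form (\ref{eq:u}) on an interval $[0,\tau]$, together with a solution $w$ of Eq.~(\ref{eq:inner}) in the algebra with $w(0)=0$. It has
\[
\text{duration }\tau,\qquad\text{output }w(\tau),\qquad\text{exposure }q=\int_0^\tau|w|_K^2\,dt,\qquad\text{effort }\int_0^\tau\|u\|_2^2\,dt .
\]
\textit{Scaling} by a real number $\mu\ne0$ replaces $(w(t),u(t))$ by $(\mu w(\mu^2t),\mu^3u(\mu^2t))$. This gives another pulse and multiplies the four quantities by $\mu^{-2}$, $\mu$, $1$ and $\mu^4$, respectively.

Let $w_h$ be the solution with the same control and initial value $h$, and put $P(h)=w_h(\tau)$. Then
\[
w_h(t)-w_{h'}(t)=(h-h')\exp\Big(-\int_0^t(w_h^2+w_hw_{h'}+w_{h'}^2)\Big).
\]
Suppose that $\theta=q+\tau(|h|_K+|h'|_K)^2$ is below a small absolute constant. Comparing $w_h$ with $w_0=w$, a continuity argument shows that $w_h$ exists on $[0,\tau]$ and $|w_h-w|_K\le2|h|_K$. The same holds for $h'$. It follows that
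\begin{equation}
\int_0^\tau|w_h|_K^2\,dt\le8\theta,\qquad P(h)-P(h')=h-h'+O(\theta|h-h'|_K). \label{S:pert}
\end{equation}
In particular, consider a bounded number of pulses with outputs $O(1)$ and with durations and exposures $O(b)$, where $b$ is small. Their concatenation is a pulse with exposure $O(b)$, and its output is the sum of the outputs up to $O(b)$.

\begin{lemma}\label{lem:pulse}
There is $B\ge2$, depending only on $\Z$, with the following property. For $0\le j\le K$, every wave $f$ of level $j$, and $0<\beta\le1$, there is a pulse with
\[
|w(\tau)-f|_K\le\beta,\qquad q\le\beta,\qquad\tau\le\beta,\qquad\text{effort}\le(B^{j+1}/\beta)^{4j+1}.
\]
If $j\ge1$, then moreover $\tau\le\beta^3$.
\end{lemma}

\pf Put $b=\beta/B$, which is small if $B$ is large. For $j=0$, take $u=f/b$ on $[0,b]$. Then $w=tf/b+O(b)$, the exposure is $O(b)$, and the effort is at most $1/b$.

Assume the claim for level $j<K$, and let $f$ have level $j+1$. Its wave vector is a sum of three elements of $\Z_j$. By the addition theorem, $f$ is a sum of four products $f_1f_2f_3$ of waves of level $j$. Since
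\[
24f_1f_2f_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(f_1+\sigma f_2+\sigma'f_3)^3,
\]
and the negative of a wave is a wave, we can write $f=-\sum_{i=1}^{16}\phi_i^3$. Here each $\phi_i$ is $24^{-1/3}$ times a sum of three waves of level $j$.

Fix $i$. Concatenate three pulses of level $j$ with parameter $b$, and scale by $24^{-1/3}$. This gives a pulse with output $a=\phi_i+O(b)$, and with duration and exposure $O(b)$. Scale it by $\pm1/b$, and call the resulting maps $P^\pm$. With $A=a/b$,
\[
P^\pm(0)=\pm A,\qquad P^-(h)=-P^+(-h).
\]
Their durations are $O(b^3)$ and their exposures are $O(b)$. So Eq.~(\ref{S:pert}) applies with $\theta=O(b)$ to all initial values of size $O(1/b)$. In particular, the error made by raising and then lowering is
\[
\chi:=P^-(A)=O(1),\qquad\text{and}\qquad P^+(-A)=-\chi\quad\text{exactly}.
\]
Starting from zero, apply $P^+$, then $u=0$ for a time $b^3$, then $P^-$, $P^-$ and $P^+$. During the wait, $w=A(1+2tA^2)^{-1/2}$. By Eq.~(\ref{S:pert}), the successive states are
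\begin{align*}
h_1&=A,\\
h_2&=A(1+2b^3A^2)^{-1/2}=A-a^3+O(b),\\
h_3&=P^-(h_2)=P^-(A)+(h_2-A)+O(b)=\chi-a^3+O(b),\\
h_4&=P^-(h_3)=-A+h_3+O(b),\\
h_5&=P^+(h_4)=P^+(-A)+(h_4+A)+O(b)=-a^3+O(b).
\end{align*}
This is a pulse with output $-\phi_i^3+O(b)$, exposure $O(b)$ and duration $O(b^3)$.

Concatenate the sixteen pulses so obtained. For a constant $C_1$ depending only on $\Z$, the output error and the exposure are at most $C_1b$, the duration is at most $C_1b^3$, and the effort is at most $C_1b^{-4}(B^{j+1}/b)^{4j+1}$. For $B\ge C_1$ the first three bounds are as required. The effort is at most
\[
B^5\beta^{-4}(B^{j+2}/\beta)^{4j+1}\le(B^{j+2}/\beta)^{4j+5},
\]
which completes the induction. \eop

\section*{Appendix C: Composite solution and upper bound}

Set $\kappa=3d+2+\log_3(9B)$, and define
\[
S=S(\eta)=\sum_k(9B)^{K(k)+1}\min\{G_k+H_k,\eta\}.
\]
The minimum is at most $\eta^{1-\kappa/s}(G_k+H_k)^{\kappa/s}$. So Eqs.~(\ref{S:decay}) and (\ref{S:gen}) give, for small $\eta$,
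\begin{equation}
\eta\le S\le C\eta^{1-\kappa/s}. \label{S:S}
\end{equation}

\begin{proposition}\label{prop:upper}
For small $\eta>0$ there is a control with $\|e\|+\|e(T)\|_\infty\le CS$ and
\begin{equation}
\|u\|\le C\sum_{k\in\Z}G_k+C\sum_{k\notin\Z,\ G_k>\eta}G_k^{2K+1}\eta^{-6K}+C\sum_{H_k>\eta}H_k^2\eta^{-4K-1}. \label{S:effort}
\end{equation}
\end{proposition}

The proof uses only Eq.~(\ref{S:e}), the continuity of $Y$ and $g$, and Eq.~(\ref{S:decay}). It does not use the optimality of $Y$.

\medskip
\pf \textit{Choice of pulses.} Write $g=g_0+g_1+g_2$. Here $g_0$ contains the modes in $\Z$, and $g_1$ contains the other modes with $G_k>\eta$. Then $\|g_2\|_\infty\le S$. We treat $k$ and $-k$ together and apply Lemma~\ref{lem:pulse} with $j=K=K(k)$.

If $H_k>\eta$, the $\pm k$ part of $-e(0)$ is $2H_k$ times a wave. Take a pulse for this wave with $\beta=B^{K+1}\eta^2$, scaled by $2H_k$. We call it an initial pulse. Its effort is at most $16H_k^4\eta^{-8K-2}$.

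If $k$ occurs in $g_1$, divide $[0,T]$ into $\lceil G_k/\eta\rceil\le2G_k/\eta$ equal windows. The integral of the $\pm k$ part of $g$ over a window is a wave times a number in $[0,2T\eta]$. It therefore equals $T\eta$ times a sum of two waves with wave vector $k$. Take pulses for these two waves with $\beta=B^{K+1}\eta^3/G_k$, scaled by $T\eta$. The total effort over all windows is at most
\[
\frac{4G_k}{\eta}(T\eta)^4\Big(\frac{G_k}{\eta^3}\Big)^{4K+1}=4T^4G_k^{4K+2}\eta^{-12K}.
\]
In both cases $\beta\le B^{K+1}\eta^2\le S\eta\le\eta$, so the lemma applies.

\textit{Schedule.} For each pair $\pm k$, the parameters $\beta$ of all its pulses add up to at most $5B^{K+1}\eta^2$. Each scaled pulse lasts at most $C\beta$. For $K\ge1$ this holds because its duration is at most $C\beta^3/\eta^2$. For $K=0$ it holds because only finitely many fixed scale factors occur. The total duration of all pulses is therefore at most $C\eta S$. All windows have length at least $c\eta$, which exceeds the total duration when $\eta$ is small.

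Run the pulses one at a time. The initial pulses come first. The others follow in the order in which their windows open, each as early as possible after that opening. Every pulse then ends inside its own window. Let $u$ be $g_0$ plus the controls of these pulses. This control satisfies Eq.~(\ref{S:effort}).

\textit{Composite solution.} Let $w(t)$ be the inner solution of the pulse running at time $t$, and zero if there is none. Put
\[
z(t)=e(0)+(\text{sum of the outputs of the pulses completed by time }t)-\int_0^tg_1\,dt',\qquad v=w+z .
\]
Then $v$ is continuous, $v(0)=e(0)$, $v(T)=z(T)$, and $\partial_tv=u-g+g_2-w^3$. Adding the exposures, with sums over the modes that receive pulses, gives
\begin{equation}
\int_0^T(\|w\|_\infty+\|\Delta w\|_\infty)^2dt\le C\sum81^KB^{K+1}\eta^2\le CS^2. \label{S:w}
\end{equation}
For each pair $\pm k$, the output errors add up to at most $CB^{K+1}\eta^2\le C\eta$ in $|\cdot|_K$. The current window contributes at most another $C\eta$. The modes of $e(0)$ that receive no initial pulse have $H_k\le\eta$. Hence $\|z\|_\infty+\|\Delta z\|_\infty\le CS$ once the initial pulses are finished. Until then, which is for a time at most $C\eta S\le CS^2$, the same quantity is at most $C$ by Eq.~(\ref{S:decay}). So $z$ is uniformly bounded and also satisfies the bound (\ref{S:w}).

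The function $v$ solves Eq.~(\ref{S:e}) with the additional source
\[
f=g_2+(v^3-w^3)-\alpha_2v^2-\alpha_1v-\Delta v+\V v .
\]
Since $z$ is bounded, $|v^3-w^3|\le C(w^2+z^2)$. Thus $\int_0^T\|f\|_\infty\,dt\le CS$. Lemma~\ref{lem:stab} gives $\max_t\|e-v\|_\infty\le CS$, and the claim follows. \eop

\noindent\textit{Proof of the upper bound in Theorem~\ref{thm}.} Take $\eta=\rho(\eps)$. If $G_k>\eta$, then $\rho_k\le\eta$ forces $\eps G_k^{2K+1}\le\eta^{6K+1}$. Likewise, $H_k>\eta$ forces $\eps H_k^2\le\eta^{4K+2}$. For $k\in\Z$ we have $\eps G_k=\rho_k\le\eta$. So $\eps$ times each summand in Eq.~(\ref{S:effort}) is at most $\eta$, and $\eps\|u\|\le CS$. By Eq.~(\ref{S:equiv}),
\begin{equation}
\sqrt{\E(\eps)}\le CS(\rho(\eps)), \label{S:upper}
\end{equation}
and Eq.~(\ref{S:S}) concludes the proof. \eop

\section*{Appendix D: Lower bound}

Let $u$ be any control with $\|e\|\le\eta$, where $0<\eta\le1$. We use two consequences of Eq.~(\ref{S:e}). Multiplication by $e$ gives
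\begin{equation}
\frac{d}{dt}\|e\|_2^2+\int_{\mathbb{T}^d}e^4\le\Phi(t):=C\|e\|_2^2+2\|e\|_2\|u-g-\V e\|_2,\qquad\int_0^T\Phi\,dt\le C\eta(1+\|u\|). \label{S:energy}
\end{equation}
Next, let $I=[t',t'']$ have length at most $\ell$, and let $\int_I\|e\|_2^2\le\beta$. Integration of the $k$th mode gives
\begin{equation}
\Big|\hat e_k(t'')-\hat e_k(t')+\int_I(\hat g_k-\hat u_k)\,dt\Big|\le C\big(9^K\sqrt{\ell\beta}+\beta+\eta\ell\big)+\int_I\big|\widehat{(e^3)}_k\big|\,dt . \label{S:mode}
\end{equation}
The main step is to estimate the last integral.

\begin{lemma}\label{lem:cascade}
There are an integer $m_0\ge1$ and a constant $c_1>0$ such that the following holds. Let $K=K(k)\ge1$ and $L=|\Z_{3K+m_0}|$, so that $L\le C\,27^{dK}$. Suppose that $\eta\le c_1/L$ and $\max_t\|e\|_2\le\eta^{-3K}$. Let $I=[t',t'']$ satisfy $\int_I\|e\|_2^2\le\beta\le\eta^2$, and let either $t'=0$ or $\|e(t')\|_2^2\le\eta$. Then
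\begin{equation}
\int_I\big|\widehat{(e^3)}_k\big|\,dt\le C\beta+(6L\beta)^K\max_I\|e\|_2 . \label{S:cascade}
\end{equation}
\end{lemma}

\pf Let $Q_j$ be the projection onto the modes outside $\Z_j$, and let $Q_{-1}$ be the identity. For $j\ge0$ and $p=e-Q_{j-1}e$ we have $Q_j(p^3)=0$. Therefore
\begin{equation}
Q_j(e^3)=Q_j\big[(e^2+ep+p^2)\,Q_{j-1}e\big],\qquad\|Q_j(e^3)\|_W\le3\|e\|_W^2\|Q_{j-1}e\|_W. \label{S:alg}
\end{equation}
Put $m=3K+m_0$ and $h(t)=\|e-Q_me\|_W\le L^{1/2}\|e\|_2$. We take $c_1\le1/6$, so that $6\int_0^Th^2\le6L\eta^2\le\eta$.

\textit{Step 1: no concentration.} We show that $\|Q_me\|_W\le2$ on $[0,T]$. Equation (\ref{S:e}) is locally well posed in $W$. Consider an interval $[0,t_*]$ on which $e$ is continuous in $W$ and this bound holds. There $\|e\|_W\le h+2$ and $\|\V e\|_W\le C$. Let $F=-e^3+\alpha_2e^2+\alpha_1e-\V e-g$. We use Eq.~(\ref{S:alg}) together with $3(h+2)^2\le6h^2+24$ and $\|Q_{j-1}e\|_W\le h+2$. This gives
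\begin{equation}
\|Q_jF\|_W\le C(1+h^2)+6h^2\|Q_{j-1}e\|_W,\qquad j\ge0, \label{S:F}
\end{equation}
where $C$ does not depend on $m_0$.

Now $Q_ju=0$. On the range of $Q_j$, the heat semigroup has norm at most $\exp(-\nu_jt)$, where $\nu_j=\min_{l\notin\Z_j}|l|^2\to\infty$. For $E_j=\max_{[0,t_*]}\|Q_je\|_W$, Duhamel's formula yields
\[
E_j\le\delta_j+C\eta+\eta E_{j-1},\qquad\delta_j=\|Q_je(0)\|_W+C\int_0^T\exp(-\nu_jt)\,dt .
\]
The numbers $\delta_j$ decrease to zero. Choose $m_0$ such that $\delta_{m_0}\le1/2$. Since $E_{-1}\le2+L^{1/2}\eta^{-3K}\le2+\eta^{-3K-1}$, iteration gives
\[
E_m\le\delta_m+C\eta+\eta^{m+1}E_{-1}\le\tfrac12+C\eta\le1
\]
for small $c_1$. The bound $2$ holds strictly at $t=0$ and improves to $1$ as long as it holds. Meanwhile $\|e\|_W$ stays bounded, so the solution continues in $W$. Hence the bound, and with it Eq.~(\ref{S:F}), holds on all of $[0,T]$.

\textit{Step 2: the estimate on $I$.} Now let $E_j=\max_I\|Q_je\|_W$. Either assumption on $t'$ gives $\|e(t')\|_W\le C$. Since $\int_Ih^2\le L\beta$, Eq.~(\ref{S:F}) gives $E_j\le C+6L\beta E_{j-1}$, where $6L\beta\le\eta\le1/6$. Therefore
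\[
E_{K-2}\le C+(6L\beta)^{K-1}\big(2+L^{1/2}\max_I\|e\|_2\big).
\]
Finally, $k\notin\Z_{K-1}$. The identity in Eq.~(\ref{S:alg}) with $j=K-1$, together with $\|p\|_2\le\|e\|_2$, gives $|\widehat{(e^3)}_k|\le3\|e\|_2^2E_{K-2}$ on $I$. Integration proves Eq.~(\ref{S:cascade}). \eop

Write $G=G_k$ and $H=H_k$. The functions $\hat g_k$ are bounded in $C^s[0,T]$, uniformly in $k$. The Landau-Kolmogorov inequality $\max|f'|\le C(\max|f|)^{1-1/s}\|f\|_{C^s}^{1/s}$ gives $|\partial_t\hat g_k|\le CG^{1-1/s}$. Thus, for $G>0$, there is an interval $J\subset[0,T]$ of length
\begin{equation}
\sigma=cG^{1/s}\le1 \label{S:sigma}
\end{equation}
on which $\hat g_k$ stays within $G/2$ of a fixed number of modulus $G$.

\begin{proposition}\label{prop:lower}
There is $0<c_0\le1/8$ such that the following holds whenever $K=K(k)\ge1$ and $\|e\|\le\eta$.

(i) If $\eta\le\Gamma:=c_0\sigma^2\,27^{-dK}G$, then
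\[
\max_t\|e\|_2\ge\eta\,(\Gamma/\eta^3)^K,\qquad\|u\|\ge c\,\Gamma^{2K+1}\eta^{-6K}.
\]

(ii) If $\eta\le c_0\,27^{-dK}H$ and $64G\eta^2\le H^3$, then $\|u\|\ge cH^2(6L)^{-2K}\eta^{-4K-1}$.
\end{proposition}

\pf The constants $C$ below do not depend on $c_0$. For small $c_0$, the numbers $\Gamma$ and $\eta$ are small and $\eta\le c_1/L$. If $\max_t\|e\|_2>\eta^{-3K}$, then Eq.~(\ref{S:energy}) gives $\|u\|\ge c\eta^{-6K-1}$, and all claims follow. So we may assume the opposite inequality and use Lemma~\ref{lem:cascade}.

(i) Divide $J$ into $n=\lceil12L\Gamma/\eta\rceil\le13L\Gamma/\eta$ windows of length $\ell=\sigma/n$, and put $\beta=2\eta^2/n\le\eta^2$. Then
\begin{equation}
6L\beta\le\eta^3/\Gamma,\qquad\eta/\sigma\le Cc_0G\ell,\qquad9^K\sqrt{\ell\beta}=9^K\ell\eta\sqrt{2/\sigma}\le Cc_0G\ell . \label{S:small}
\end{equation}
On at least $n/2\ge\Gamma/\eta$ of the windows, the integral of $\|e\|_2^2$ is at most $\beta$. In such a window, choose $t'$ in the first third and $t''$ in the last third, with $\|e\|_2^2\le3\beta/\ell=6\eta^2/\sigma\le\eta$ at both times. Put $I=[t',t'']$.

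We have $\hat u_k=0$ and $|\int_I\hat g_k|\ge G\ell/6$. Combining Eqs.~(\ref{S:mode}), (\ref{S:cascade}) and (\ref{S:small}) gives
\[
G\ell/6\le Cc_0G\ell+(\eta^3/\Gamma)^K\max_I\|e\|_2 .
\]
For small $c_0$, the last term is at least $G\ell/7\ge\eta$. Hence
\[
\max_I\|e\|_2\ge\eta(\Gamma/\eta^3)^K\ge1/\eta ,
\]
which proves the first claim. It also shows that $\|e\|_2^2$ rises by at least $\frac12\eta^2(\Gamma/\eta^3)^{2K}$ within each of $\Gamma/\eta$ or more windows. Adding these rises in Eq.~(\ref{S:energy}) gives $1+\|u\|\ge c\Gamma^{2K+1}\eta^{-6K}$. The right side is at least $c\eta^{-3}$, so the term $1$ can be absorbed.

(ii) Put $\ell=16\eta^2/H^2$, which is at most $T$ for small $c_0$, and put $\beta=\eta^2$. Choose $t''\le\ell$ with $\|e(t'')\|_2\le H/4$, and let $I=[0,t'']$. We have $|\hat e_k(0)|=H$ and $G\ell\le H/4$. So the left side of Eq.~(\ref{S:mode}) is at least $H/2$, and Eq.~(\ref{S:cascade}) gives
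\[
H/2\le Cc_0H+(6L\eta^2)^K\max_I\|e\|_2 .
\]
For small $c_0$, it follows that $\max_I\|e\|_2\ge\frac14H(6L\eta^2)^{-K}\ge1/\eta$. Since $\|e(0)\|_2\le C$, Eq.~(\ref{S:energy}) gives the claim. \eop

\noindent\textit{Proof of the lower bound in Theorem~\ref{thm}.} Let $u$ be any control, and put $\eta=\|e\|+\eps\|u\|>0$. We may assume that $\eta$ is small. Choose $k$ such that $\rho=\rho(\eps)$ equals $\rho_k$ or $\rho_k'$.

\textit{Case 1: $\rho=\rho_k$ and $K\ge1$.} By Proposition~\ref{prop:lower}(i), either $\eta>\Gamma$ or $\eta^{6K+1}\ge c\eps\Gamma^{2K+1}$. Since $\Gamma\le G$, both alternatives give
\begin{equation}
\eta\ge c(\Gamma/G)\rho\ge c\sigma^2\,27^{-dK}\rho . \label{S:case1}
\end{equation}

\textit{Case 2: $\rho=\rho_k'>\rho_k$ and $K\ge1$.} Here $H\ge\rho$ and $\eps H^2\ge\rho^{4K+2}$. We claim that $G\rho^2<H^3$. Otherwise $G\ge\rho$ and
\[
\eps G^{2K+1}\ge\eps H^{6K+3}\rho^{-4K-2}\ge H^{6K+1}\ge\rho^{6K+1},
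\]
which would mean $\rho_k\ge\rho$. Consequently, if $\eta\le c_0\,27^{-dK}\rho$, then Proposition~\ref{prop:lower}(ii) applies and gives $\eta^{4K+2}\ge c(6L)^{-2K}\rho^{4K+2}$. In either event,
\begin{equation}
\eta\ge c\,27^{-dK}\rho . \label{S:case2}
\end{equation}

In Cases 1 and 2 we have $\rho\le G+H\le C3^{-sK}$, so $27^{dK}\le C\rho^{-3d/s}$. In Case 1, Eq.~(\ref{S:sigma}) also gives $\sigma\ge c\rho^{1/s}$. Therefore $\eta\ge c\rho^{1+(3d+2)/s}\ge c\rho^{1+\kappa/s}$.

\textit{Case 3: $\rho=\rho_k$ and $K=0$.} Here $\rho\le C\eps$ and $g\not\equiv0$. The solution of Eq.~(\ref{S:e}) with $u=0$ is then not identically zero, and by Lemma~\ref{lem:stab} it differs from $e$ by at most $C\|u\|$. So $\|e\|+\|u\|\ge c$, and $\eta\ge c\eps\ge c\rho$.

\textit{Case 4: $\rho=\rho_k'$ and $K=0$.} Here $\rho\le C\sqrt\eps$, and $H$ is one of finitely many positive numbers. Since $\eta^2\ge\eps\eta\|u\|$, it suffices to show $\eta\|u\|\ge c$. Suppose that $\eta\|u\|\le1$. Then Eq.~(\ref{S:energy}) gives $\iint e^4\le C$, and hence $\iint|e|^3\le C\eta$. Apply Eq.~(\ref{S:mode}) on the interval $I$ from the proof of Proposition~\ref{prop:lower}(ii). Its length is at most $C\eta^2$, so $3H/4\le C\eta+C\eta\|u\|$. For small $\eta$ this gives $\eta\|u\|\ge c$, and thus $\eta\ge c\rho$.

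Equation (\ref{S:equiv}) now completes the proof of Theorem~\ref{thm}. \eop

\section*{Appendix E: Proofs of the corollaries}

\noindent\textit{Corollary~\ref{cor:rates}(a).} If only finitely many coefficients are nonzero, then $S(\eta)\le C\eta$. The factors in Eqs.~(\ref{S:case1}) and (\ref{S:case2}) are also bounded below. With Eq.~(\ref{S:upper}) this gives $\sqrt\E\asymp\rho\asymp\eps^{1/(6K_G+1)}+\eps^{1/(4K_H+2)}$. Otherwise arbitrarily high generations occur. Then $\rho/\eps^\theta\to\infty$ for every $\theta>0$, and the lower bound in Eq.~(\ref{eq:main}) applies.

For parts (b) and (c), all $H_k$ vanish. With $l_K=\ln(1/\gamma_K)\ge-C$,
\begin{equation}
\ln\frac1\rho=\min_K\max\Big\{l_K,\ \frac{\lambda+(2K+1)l_K}{6K+1}\Big\}. \label{S:minmax}
\end{equation}

\noindent\textit{Corollary~\ref{cor:rates}(b).} If $l_K\ge\lambda$, the maximum in Eq.~(\ref{S:minmax}) is at least $\lambda$. Otherwise $K\le\log_3\lambda+C$, and the maximum is at least $\lambda/(6K+1)-C$. Conversely, choose $K$ with $3^K\asymp\lambda/\ln^2\lambda$. Then $l_K=o(\lambda/\ln\lambda)$ and $K=(1+o(1))\log_3\lambda$. Hence
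\[
\ln(1/\rho)=(1+o(1))\frac{\lambda}{6\log_3\lambda},
\]
and Eq.~(\ref{eq:limit}) gives Eq.~(\ref{eq:analytic}).

A nearly optimal control has $\|e\|\le\eta:=C\sqrt\E$ and $\|u\|\le C/\eps$. So Eq.~(\ref{S:energy}) gives $\max_t\|e\|_2\le C\eps^{-1/2}$. For the reverse bound, take the generation $K$ just chosen and a mode in it with $G_k=\gamma_K$. Then $\Gamma=\eta^{o(1)}$, and Proposition~\ref{prop:lower}(i) gives
\[
\ln\max_t\|e\|_2\ge(3-o(1))K\ln(1/\eta)=\big(\tfrac12-o(1)\big)\lambda .
\]
This proves Eq.~(\ref{eq:peak}).

\medskip
\noindent\textit{Corollary~\ref{cor:rates}(c).} Here $l_K=\nu K\ln3+O(1)$ for large $K$. The second entry in Eq.~(\ref{S:minmax}) is then $\lambda/(6K+1)+l_K/3+O(1)$. Substituting $\nu K\ln3=\xi\sqrt{\nu\lambda\ln3}$ gives
\[
\frac{\ln(1/\rho)}{\sqrt{\nu\lambda\ln3}}\longrightarrow\min_{\xi>0}\max\Big\{\xi,\ \frac1{6\xi}+\frac\xi3\Big\}=\frac12 ,
\]
with the minimum attained at $\xi=1/2$. The claim follows from Eq.~(\ref{eq:main}).

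\medskip
\noindent\textit{Corollary~\ref{cor:steer}.} Take $Y=y_0+(t/T)(y_1-y_0)$, and define $X$ and $g$ by Eqs.~(\ref{eq:x}) and (\ref{eq:g}). Then all $H_k$ vanish, and $g(t)$ is bounded in $C^s(\mathbb{T}^d)$, so Eq.~(\ref{S:decay}) holds. If $g\equiv0$, take $u=0$. Otherwise apply Proposition~\ref{prop:upper} with $\eta=c\,\delta^{s/(s-\kappa)}$. By Eq.~(\ref{S:S}), $\|y(T)-y_1\|_\infty\le\delta$.

Let $K_*$ be the highest generation containing a mode with $G_k>\eta$. Since $\sum_kG_k<\infty$, Eq.~(\ref{S:effort}) gives $\|u\|\le C(C/\eta)^{6K_*}$. Equations (\ref{S:decay}) and (\ref{S:gen}) give $K_*\le C\ln(1/\eta)$, which proves the first bound. For analytic data, $G_k\le C\exp(-c|k|)$. Then $K_*\le C\ln\ln(1/\eta)$, which proves the second. \eop

\end{document}
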